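# Sharp moment conditions for estimation and variable selection in partial functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract** We study partial functional linear regression with a fixed number of scalar covariates and an information matrix bounded away from singularity. The eigenvalues are of order $j^{-\tau}$, $\tau>1$, and the slope coefficients are $O(j^{-\delta})$, $\delta>1/2$. The scalar covariates and each standardized principal component score have a bounded moment of order $p>2$, and their dependence is otherwise arbitrary. For all such $p,\tau,\delta$, we find the minimax rates in probability for the scalar coefficients, the slope function and prediction. We also find the order of the signal strength needed for uniformly consistent variable selection. With fourth moments, the root-$n$ rate is attainable if and only if $\tau+2\delta\ge3$. Below this boundary it fails even for one fixed, known design with normal errors. For every $p<4$, the usual rates for the slope function and for prediction become unattainable when $\delta$ is large enough.

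**Keywords** Partial functional linear regression · Minimax lower bound · Moment conditions · Functional principal component analysis · Variable selection

## 1 Introduction

Regression on a random curve is often carried out by functional principal component analysis. For the functional linear model, Hall and Horowitz (2007) showed that this method estimates the slope function at the minimax rate. Their moment condition, a uniform bound on the fourth moments of the standardized scores, has become standard. It restricts only one score at a time.

Adding a vector $Z$ of $d$ scalar covariates to the curve $X$ gives the model

$$Y=\int_{\mathcal T}\gamma(t)X(t)\,dt+Z^T\beta+\varepsilon. \tag{1.1}$$

Shin (2009) and Shin and Lee (2012) analysed (1.1) when $E(Z|X)$ is linear in $X$. Tang and Jin (2019) dropped this linearity. They stated root-$n$ normality, convergence rates and an oracle property under fourth moments, a convexity condition on the eigenvalues, and slope coefficients $O(j^{-\delta})$ with $\delta>3/2$. Kong et al. (2016) and Lv et al. (2021) allow many scalar covariates.

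Several authors have examined tail conditions in related problems. Hucker and Wahl (2023) study principal component regression for sub-Gaussian covariates. Jirak and Wahl (2023) give perturbation bounds under coordinatewise moments of order at least four. Kokoszka et al. (2019) prove consistency for regularly varying curves without a fourth moment, and Peng et al. (2024) treat heavy-tailed errors. We know of no earlier lower bound for (1.1) in which the moments of the curve enter the rate.

In this paper, we determine how far the moment and smoothness conditions of Tang and Jin can be relaxed when the eigenvalues are of order $j^{-\tau}$. For every moment order $p>2$ and every $\delta>1/2$, we prove lower bounds for all estimators and show that their estimator, suitably truncated, attains them. Three conclusions follow.

First, dropping the linearity of $E(Z|X)$ has a cost. With linearity, root-$n$ estimation of $\beta$ is possible for all $p>2$, $\tau>1$ and $\delta>1/2$. Without it, fourth moments suffice exactly when $\tau+2\delta\ge3$. Second, the rate for $\beta$ stops improving once $\delta$ exceeds $1+\tau/2$, because the eigenfunctions are unknown. Third, the number of moments needed for the Hall–Horowitz rate is not monotone in $\delta$. It is smallest at $\delta=1+\tau/2$ and increases to four as $\delta\to\infty$.

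The lower bounds use an event of probability of order $1/n$. Under coordinatewise $p$th moments, such an event can carry half the variance of a direction spread over $n^{1-2/p}$ scores. The sample usually misses the event, so it can conceal both a change in the eigenfunctions and the only variation that separates $Z$ from $X$. Our rank-one direction is the one with which Jirak and Wahl (2023) show that their perturbation bounds are sharp. We combine it with reflections that preserve the spectrum and the observed part of the design. Rare large values under coordinatewise moment conditions also appear in the sparse recovery counterexamples of Lecué and Mendelson (2017). Ritov and Bickel (1990) showed, in other models, that positive information need not permit root-$n$ estimation.

The same examples give the signal strength needed for variable selection. We show that it is attained by the one-step folded concave procedure that Tang and Jin built on Fan and Li (2001) and Fan et al. (2014).

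Section 2 gives the minimax rates and the limit distribution, and Sect. 3 treats variable selection. Section 4 constructs a fixed design without a root-$n$ estimator. The proofs are in the Appendix.

## 2 Estimation method and minimax results

Let $X$ be a centered random element of $L_2(\mathcal T)$. Its covariance operator $K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and an orthonormal basis of eigenfunctions $\phi_j$. Write $\eta_j=\lambda_j^{-1/2}\langle X,\phi_j\rangle$ and $\gamma_j=\langle\gamma,\phi_j\rangle$. The error $\varepsilon$ is independent of $(X,Z)$, with mean zero and fixed variance $\sigma^2>0$. Put

$$G=\sum_{j\ge1}E(Z\eta_j)\eta_j,\qquad H=Z-G,\qquad \Omega=E(HH^T).$$

Then $b^T\Omega b=\inf_f E(Z^Tb-\langle f,X\rangle)^2$, and $\Omega/\sigma^2$ is the information for $\beta$ under normal errors. Fix $p>2$, $\tau>1$, $\delta>1/2$ and $d\ge1$.

**Assumption 1** $E|\eta_j|^p\le L$ for all $j$.

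**Assumption 2** $L^{-1}j^{-\tau}\le\lambda_j\le Lj^{-\tau}$ for all $j$.

**Assumption 3** $|\gamma_j|\le Lj^{-\delta}$ for all $j$.

**Assumption 4** $E\|Z\|^p\le L$ and $\Omega\succeq L^{-1}I$.

Let $\mathcal P_p$ be the class of laws of $(X,Z,Y)$ satisfying (1.1) and Assumptions 1–4. Throughout, $L$ is fixed and exceeds a constant depending only on $p,\tau,d$.

**Remark 2.1** The case $p=4$ gives the moment conditions of Tang and Jin (2019). They define $\Omega$ by projecting $Z$ on a bounded set of linear functionals of $X$. Their matrix equals ours when the coordinates of $G$ lie in that set, and for $d=1$ it is never smaller. All our lower bounds use normal errors and $\lambda_j=j^{-\tau}$ exactly. They therefore survive the addition of their convexity condition or the spacing condition of Hall and Horowitz (2007).

We observe $n$ independent copies of $(X,Z,Y)$. Let $(\hat\lambda_j,\hat\phi_j)$ be the ordered eigenpairs of $\hat K=n^{-1}\sum_iX_i\otimes X_i$, and let $\mathcal U$ be the span of $\hat\phi_1,\dots,\hat\phi_m$. The estimator of Tang and Jin can be written as

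$$(\hat\beta,\hat\gamma)=\mathop{\arg\min}_{b\in R^d,\ f\in\mathcal U}\ \sum_{i=1}^n\big(Y_i-Z_i^Tb-\langle f,X_i\rangle\big)^2. \tag{2.1}$$

For any estimator, MSPE is the conditional expectation, given the sample, of $\{\langle\hat\gamma-\gamma,X\rangle+Z^T(\hat\beta-\beta)\}^2$ at a new pair $(X,Z)$.

Define

$$k=n^{1-2/p},\qquad S(x)=\sum_{1\le j\le x}j^{\tau/2-\delta},\qquad B_m=m^{1-2\delta}+\frac{m^{1-\tau}S(m)^2}{k^2},$$

and

$$A_n=k^{-2\tau-1}S(k)^2\asymp\begin{cases}k^{-(\tau+2\delta-1)},&\delta<1+\tau/2,\\ k^{-(2\tau+1)}\log^2n,&\delta=1+\tau/2,\\ k^{-(2\tau+1)},&\delta>1+\tau/2.\end{cases} \tag{2.2}$$

These definitions imply that

$$m^{-\tau}B_m\le C(k/m)^{2\tau+2\delta}A_n,\qquad 1\le m\le k. \tag{2.3}$$

We first bound the errors of (2.1).

**Theorem 2.1** *For every $\alpha\in(0,1)$ there are $c_\alpha\in(0,1)$ and $C_\alpha<\infty$ with the following property. For every law in $\mathcal P_p$ and $1\le m\le c_\alpha k$, with probability at least $1-\alpha$,*

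$$\|\hat\beta-\beta\|^2\le C_\alpha\Big(\frac1n+\frac{B_m}{m^\tau}\Big),\qquad \|\hat\gamma-\gamma\|^2\le C_\alpha\Big(\frac{m^{\tau+1}}n+B_m\Big),\qquad \mathrm{MSPE}\le C_\alpha\Big(\frac mn+\frac{B_m}{m^\tau}\Big).$$

We say that a loss has *minimax rate* $r_n$ if both of the following hold.

(a) There is $c>0$ such that, for all large $n$, every estimator satisfies $\sup_{\mathcal P_p}P(\text{loss}\ge cr_n)\ge c$.

(b) For every $\alpha\in(0,1)$ there are an estimator and a constant $C_\alpha$ such that $\sup_{\mathcal P_p}P(\text{loss}>C_\alpha r_n)\le\alpha$ for all large $n$.

The estimator in (b) may depend on $\alpha$ and on the constants of the class. Set

$$m_0=n^{1/(\tau+2\delta)},\qquad m_1=(n/k^2)^{1/(2\tau)},\qquad m_*=\min\{k,\max(m_0,m_1)\}.$$

Our main result is the following.

**Theorem 2.2** *Over $\mathcal P_p$, the minimax rates of $\|\hat\beta-\beta\|^2$, $\|\hat\gamma-\gamma\|^2$ and MSPE are, respectively,*

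$$r_\beta=\frac1n+A_n,\qquad r_\gamma=\frac{m_*^{\tau+1}}n+k^\tau A_n,\qquad r_{\rm pred}=\frac{m_*}n+A_n. \tag{2.4}$$

*The estimator (2.1) attains the first rate with $m=\lfloor c_\alpha k\rfloor$ and the other two with $m=\lfloor c_\alpha m_*\rfloor$. The lower bounds hold even if every coordinate of $Z$ takes the values $\pm1$ with equal probability.*

The last statement covers the two-group analysis of covariance with a functional covariate. To read off the moment thresholds, put

$$p_\beta=2+\frac2{\min(\tau+2\delta-2,\ 2\tau)},\qquad p_\gamma=\max\Big\{\frac{2(\tau+2\delta)}{\tau+2\delta-1},\ \frac{4(\tau+2\delta)}{3\tau+2\delta}\Big\}.$$

**Corollary 2.1** *Let $\delta\ne1+\tau/2$. Then $r_\beta\asymp n^{-1}$ if and only if $p\ge p_\beta$. Each of the relations*

$$r_\gamma\asymp n^{-(2\delta-1)/(\tau+2\delta)},\qquad r_{\rm pred}\asymp n^{-(\tau+2\delta-1)/(\tau+2\delta)} \tag{2.5}$$

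*holds if and only if $p\ge p_\gamma$. For $\delta=1+\tau/2$, the same statements hold with strict inequalities.*

**Remark 2.2** If $p=4$ and $\tau+2\delta<3$, the best rate for $\|\hat\beta-\beta\|$ is $n^{-(\tau+2\delta-1)/4}$. The rates (2.5) are those stated by Tang and Jin. We always have $p_\gamma<4$, but $p_\gamma\to4$ as $\delta\to\infty$. Thus four is the least moment order that gives (2.5) for every $\delta$.

We next give the limit distribution.

**Theorem 2.3** *Fix a law in $\mathcal P_p$, and suppose that one of the following holds:*

*(1) $m=o(k)$ and $nm^{-\tau}B_m\to0$;*

*(2) $E(H|X)=0$, $m=o(n)$ and $nm^{-\tau}\to0$.*

*Then $\sqrt n(\hat\beta-\beta)\to_dN(0,\sigma^2\Omega^{-1})$.*

By (2.3), a sequence satisfying (1) exists whenever $nA_n\to0$. For $p=4$, condition (1) is equivalent to

$$n^{1/(\tau+2\delta-1)}\ll m\ll n^{1/2}.$$

Assumption 4 of Tang and Jin requires $m\ll n^{1/(2\tau+2)}$. Case (2) is the linear conditional mean setting of Shin (2009), and a suitable $m$ always exists there. The obstruction in Sect. 4 is therefore caused by nonlinear dependence of $Z$ on $X$.

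**Remark 2.3** Some lower bound on the growth of $m$ is needed, although Theorem 2.1 of Tang and Jin imposes none beyond $m\to\infty$. Let $X$ be Gaussian with $\lambda_j=j^{-\tau}$, let $\gamma_j=j^{-\delta}$, and let $Z$ be $\langle\gamma,X\rangle$ plus an independent $N(0,1)$ variable. For fixed $m$, $\hat\beta-\beta$ converges in probability to $T_m/(1+T_m)>0$, where $T_m=\sum_{j>m}\lambda_j\gamma_j^2$. A diagonal argument gives arbitrarily slow sequences $m\to\infty$ along which $\sqrt n(\hat\beta-\beta)$ diverges.

## 3 Signal strength for variable selection

Write $\mathbf Xf=(\langle X_i,f\rangle)_{i\le n}$ and $\|u\|_n^2=n^{-1}\sum_iu_i^2$. Let $\mathbf Y$ and $\mathbf Z$ have rows $Y_i$ and $Z_i^T$, and let $\Pi$ be the orthogonal projection of $R^n$ onto $\mathbf X\mathcal U$. Put $\tilde Y=(I-\Pi)\mathbf Y$ and $\tilde Z=(I-\Pi)\mathbf Z$. The penalized estimator of Tang and Jin is

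$$\hat\beta_{\rm PLS}=\arg\min_b\Big\{\|\tilde Y-\tilde Zb\|_n^2+\sum_{r=1}^d\mathrm{pen}'_{\nu_n}(|\hat\beta_r|)\,|b_r|\Big\}. \tag{3.1}$$

We assume that $\mathrm{pen}'_\nu$ is nonnegative, is at least $a_1\nu$ on $[0,a_2\nu]$, and vanishes on $[a\nu,\infty)$, for fixed positive $a_1,a_2,a$. The SCAD and MCP penalties qualify.

Let $\hat\beta^o$ be the estimator (2.1) computed from the covariates with $\beta_r\ne0$, with zeros in the other positions. Let $\mathcal P_p(\Delta)$ consist of the laws in $\mathcal P_p$ whose nonzero coefficients satisfy $|\beta_r|\ge\Delta$.

**Theorem 3.1** *(1) There is $c>0$ such that, for all large $n$, every estimator of the support of $\beta$ is wrong with probability at least $7/16$ under some law in $\mathcal P_p(c\sqrt{r_\beta})$.*

*(2) Suppose that $m=o(k)$, $n^{-1}+m^{-\tau}B_m=o(\nu_n^2)$ and $\nu_n=o(\Delta_n)$. With probability tending to one uniformly over $\mathcal P_p(\Delta_n)$, $\hat\beta_{\rm PLS}$ equals $\hat\beta^o$ and has the same support as $\beta$. Such $m$ and $\nu_n$ exist whenever $\Delta_n/\sqrt{r_\beta}\to\infty$.*

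If, in (2), $\nu_n\to0$ and $nm^{-\tau}B_m\to0$, then Theorem 2.3 applied to the true submodel gives the oracle normal limit for each fixed law. When $p<p_\beta$, part (1) shows that coefficients exceeding $n^{-1/2}$ by a power of $n$ can escape every selection procedure.

## 4 An example with a fixed design

The least favourable laws for Theorem 2.2 change with $n$, whereas the limit theorems in the literature concern a fixed law. We now construct a fixed design with $d=1$.

Choose integers $n_1<n_2<\cdots$, and put $N_l=\lceil n_l^{1-2/p}\rceil$. Require $n_{l+1}\ge2n_l$ and $N_{l+1}\ge2N_l$, so that the blocks $J_l=\{N_l+1,\dots,2N_l\}$ are disjoint. Let $E_0,E_1,\dots$ partition the probability space, with $P(E_l)=\pi_l=1/(8n_l)$ for $l\ge1$. Then $\pi_0=P(E_0)\ge3/4$.

For an independent random sign $s$, the variables $\omega_l=s1_{E_l}/\sqrt{\pi_l}$, $l\ge0$, are centered and orthonormal. Apply the Gram–Schmidt procedure to $\omega_0+2^l\omega_l$, $l\ge1$, and call the result $U_1,U_2,\dots$. Let $g_j$ be further independent $N(0,1)$ variables, with average $\bar g_l$ over $J_l$. Define

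$$\eta_j=\begin{cases}g_j-\bar g_l+U_l/\sqrt{N_l},&j\in J_l,\\ g_j,&j\notin\bigcup_lJ_l,\end{cases}\qquad X=\sum_jj^{-\tau/2}\eta_j\phi_j,\qquad Z=s1_{E_0}. \tag{4.1}$$

**Theorem 4.1** *Let $p>2$, $\tau>1$, $\delta>1/2$, and let $u_n\to0$ be any positive sequence. If $n_l$ increases fast enough, the design (4.1) satisfies Assumptions 1, 2 and 4 and has the following property under normal errors. For every sequence of estimators $\hat\beta_n$, which may use the law of $(X,Z)$, there is a fixed pair $(\beta,\gamma)$ with $|\gamma_j|\le j^{-\delta}$ such that*

$$\limsup_{n\to\infty}P\Big(|\hat\beta_n-\beta|\ge u_n\,n^{-(1-2/p)(\tau+2\delta-1)/2}\Big)\ge\frac7{16}.$$

Take $p=4$, $\tau+2\delta<3$ and $u_n=1/\log n$. Then no estimator is root-$n$ consistent at every parameter value, although $Z$ is bounded and the information is positive. So under fourth moments, the condition $\delta>3/2$ of Tang and Jin can be relaxed to $\delta>\max\{1/2,(3-\tau)/2\}$ by Theorem 2.3. For $\tau<2$, the bound $(3-\tau)/2$ cannot be lowered.

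## 5 Appendix: Proofs

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $p,\tau,\delta,d,L,\sigma$ and, where relevant, on $\alpha$. Operators carry the operator norm. Put

$$K_m=\sum_j\max(\lambda_j,\lambda_m)\,\phi_j\otimes\phi_j,$$

and let $Q$ be the orthogonal projection onto $\mathcal U^\perp$. Since $Q$ commutes with $\hat K$,

$$(I-\Pi)\mathbf Xf=\mathbf XQf,\qquad \|\mathbf XQf\|_n^2\le\hat\lambda_{m+1}\|Qf\|^2. \tag{A.1}$$

Whenever $\tilde Z$ has full column rank,

$$\hat\beta-\beta=(\tilde Z^T\tilde Z)^{-1}\tilde Z^T(\mathbf XQ\gamma+\boldsymbol\varepsilon). \tag{A.2}$$

**Lemma A.1** *Let $V_1,\dots,V_n$ be independent copies of a random element $V$ of a separable Hilbert space. Put $v=(E\|V\|^p)^{2/p}/k$ and $\Lambda=\|E(V\otimes V)\|$. Then $\rho=\|n^{-1}\sum_iV_i\otimes V_i-E(V\otimes V)\|$ satisfies $E\rho\le C(v+\sqrt{\Lambda v})$.*

*Proof* We use the inequality of Rudelson (1999). For fixed vectors $y_1,\dots,y_N$ and independent random signs $s_i$, applied in the span of the vectors, it reads

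$$E\Big\|\sum_is_iy_i\otimes y_i\Big\|\le C\sqrt{\log(2N)}\,\max_i\|y_i\|\,\Big\|\sum_iy_i\otimes y_i\Big\|^{1/2}.$$

Condition on $y_i=V_i/\sqrt n$ and order these vectors by decreasing norm. With $T=(\sum_i\|y_i\|^p)^{1/p}$, we have $\|y_i\|\le Ti^{-1/p}$. Apply the inequality to each block $2^l\le i<2^{l+1}$. Since $\sum_l\sqrt{l+1}\,2^{-l/p}<\infty$, the conditional expected norm of the whole signed sum is at most $CT(\rho+\Lambda)^{1/2}$.

Now $ET^2\le(ET^p)^{2/p}=v$. Symmetrization and the Cauchy–Schwarz inequality give $E\rho\le C\{v(E\rho+\Lambda)\}^{1/2}$, which implies the claim. □

The next lemma is a change of norm argument of the kind used by Hucker and Wahl (2023), applied jointly to $Z$ and $X$.

**Lemma A.2** *For a law in $\mathcal P_p$ and $m\le k$, there is a random variable $\rho\ge0$ with $E\rho\le C\sqrt{m/k}$ such that the following hold on $\{\rho\le\rho_0\}$, where $\rho_0>0$ is a constant:*

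$$\hat\lambda_m\ge\tfrac34\lambda_m,\qquad \hat\lambda_{m+1}\le\tfrac54\lambda_m,\qquad \|QK_m^{1/2}\|^2\le3\lambda_m, \tag{A.3}$$

$$\langle f,K_mf\rangle\le4\|\mathbf Xf\|_n^2\quad(f\in\mathcal U),\qquad \|\mathbf Zb\|_n\le C\|b\|\quad(b\in R^d), \tag{A.4}$$

$$n^{-1}\tilde Z^T\tilde Z\succeq\Omega-C\rho I\succeq(2L)^{-1}I. \tag{A.5}$$

*Proof* By Minkowski's inequality,

$$(E\|K_m^{-1/2}X\|^p)^{2/p}\le C\sum_j\min(1,\lambda_j/\lambda_m)\le Cm. \tag{A.6}$$

Apply Lemma A.1 to $V=(Z,K_m^{-1/2}X)$, for which $\Lambda\le C$. This gives the bound on $E\rho$ and, for all $b$ and $f$,

$$\big|\|\mathbf Zb+\mathbf Xf\|_n^2-E(Z^Tb+\langle f,X\rangle)^2\big|\le\rho\big(\|b\|^2+\langle f,K_mf\rangle\big). \tag{A.7}$$

Let $\rho\le1/4$. Then $-K_m/4\preceq\hat K-K\preceq K_m/4$, and the min–max principle gives the two eigenvalue bounds. Since $K_m\preceq K+\lambda_mI$, we also have $K_m\preceq\frac43(\hat K+\lambda_mI)$. Restricting this inequality to $\mathcal U^\perp$ completes (A.3), and restricting it to $\mathcal U$ gives the first part of (A.4). The second part follows from (A.7) with $f=0$.

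Finally, $\tilde Zb=\mathbf Zb-\mathbf Xf$ for some $f\in\mathcal U$ with $\|\mathbf Xf\|_n\le\|\mathbf Zb\|_n$. By (A.4), $\langle f,K_mf\rangle\le C\|b\|^2$. Now (A.7) yields (A.5) if $\rho_0$ is small enough. □

**Lemma A.3** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for a law in $\mathcal P_p$ and $m\le c_\alpha k$, with probability at least $1-\alpha$ we have $\rho\le\rho_0$ and*

$$\|Q\gamma\|^2\le C(B_m+m^{2-\tau}/n).$$

*Proof* By Markov's inequality, $P(\rho>\rho_0)\le\alpha/2$ for small $c_\alpha$. We work on $\{\rho\le\rho_0\}$. Let $J=\{j:\lambda_j\ge2\lambda_m\}\subset\{1,\dots,m\}$ and $\gamma_J=\sum_{j\in J}\gamma_j\phi_j$. Indices outside $J$ exceed $cm$, so $\|\gamma-\gamma_J\|^2\le Cm^{1-2\delta}$.

For $j\in J$, the identity $(\hat K-\lambda_jI)Q\phi_j=Q(\hat K-K)\phi_j$ and (A.3) give

$$\tfrac38\lambda_j\|Q\phi_j\|\le\sqrt{3\lambda_m\lambda_j}\,D_j,\qquad D_j=\Big\|\frac1n\sum_i\big\{\eta_{ij}K_m^{-1/2}X_i-E(\eta_jK_m^{-1/2}X)\big\}\Big\|.$$

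For independent centered elements $T_i$ of a Hilbert space and $1\le r\le2$, symmetrization gives $E\|\sum T_i\|^r\le2^r\sum E\|T_i\|^r$. Take $r=\min(p,4)/2$. The Cauchy–Schwarz inequality and (A.6) then give $ED_j\le C\sqrt m/\min(k,\sqrt n)$. Apply Markov's inequality to $\sum_{j\in J}|\gamma_j|\lambda_j^{-1/2}D_j$. Outside a further event of probability $\alpha/2$,

$$\|Q\gamma_J\|^2\le\frac{Cm^{1-\tau}S(m)^2}{\min(k^2,n)}.$$

This proves the lemma if $p\le4$. It also does so if $p>4$ and $\delta\ge(\tau+1)/2$, because then $S(m)^2\le Cm$. If $\delta<(\tau+1)/2$, (A.3) gives directly

$$\|Q\gamma_J\|^2\le3\lambda_m\sum_{j\in J}\gamma_j^2/\lambda_j\le Cm^{1-2\delta}.\qquad\square$$

**Proof of Theorem 2.1** Work on the event of Lemma A.3, with $\alpha/2$ in place of $\alpha$. By (A.1), (A.3) and (A.5), the part of (A.2) involving $\gamma$ has squared norm at most

$$C\lambda_m\|Q\gamma\|^2\le C(m^{-\tau}B_m+m^{2-2\tau}/n). \tag{A.8}$$

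Given the covariates, the part involving $\boldsymbol\varepsilon$ has second moment at most $C/n$, and $\|\Pi\boldsymbol\varepsilon\|_n^2$ has mean $\sigma^2m/n$. Markov's inequality controls both outside an event of probability $\alpha/2$. This proves the bound for $\hat\beta$.

Write $\hat\gamma-\gamma=f-Q\gamma$, where $f\in\mathcal U$ and $\mathbf Xf=\Pi\{\boldsymbol\varepsilon+\mathbf Z(\beta-\hat\beta)\}$. By (A.3), (A.4) and (A.8),

$$\langle\hat\gamma-\gamma,K_m(\hat\gamma-\gamma)\rangle\le8\|\mathbf Xf\|_n^2+6\lambda_m\|Q\gamma\|^2\le C(m/n+m^{-\tau}B_m).$$

The other two bounds follow from $K_m\succeq\lambda_mI$ and $K_m\succeq K$. □

If the $\phi_j$ are known, one can replace $\mathcal U$ by the span of $\phi_1,\dots,\phi_m$. Then (A.5) follows from (A.7) as before, and the omitted part of $\mathbf X\gamma$ has expected squared norm $\sum_{j>m}\lambda_j\gamma_j^2$. The squared error for $\beta$ is then of order at most $n^{-1}+k^{1-\tau-2\delta}$ for every $\delta$. Thus the saturation in (2.2) is due to the unknown eigenfunctions.

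We now construct the least favourable designs. It suffices to take $d=1$, since independent random signs with zero coefficients can be appended to $Z$. Errors are normal and $n$ is large. Fix a basis $\phi_j$, and let $\lambda_j=j^{-\tau}$ and $K=\sum_j\lambda_j\phi_j\otimes\phi_j$. For an integer $N\le k$, put

$$\pi=\frac1{8n},\qquad h=\frac1{2\lfloor k\rfloor},\qquad w=\sum_{j\le N}\sqrt{h\lambda_j}\,\phi_j,\qquad \Sigma=K-w\otimes w.$$

Since $\langle w,K^{-1}w\rangle=hN\le1/2$, we have $K/2\preceq\Sigma\preceq K$. Let $(\mu_j,\psi_j)$, $j\le N$, be the decreasingly ordered eigenpairs of $\Sigma$ on $F=\mathrm{span}(\phi_1,\dots,\phi_N)$. With $x_j=\langle w,\psi_j\rangle$, the eigenvalue equation is

$$(\lambda_l-\mu_j)\langle\phi_l,\psi_j\rangle=\sqrt{h\lambda_l}\,x_j,\qquad j,l\le N. \tag{A.9}$$

If $x_j=0$, then $\psi_j$ is an eigenvector of $K$ in $F$, and no such vector is orthogonal to $w$. Hence $x_j\ne0$, and $\mu_j\ne\lambda_l$ for all $j,l\le N$.

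Let $R$ be any operator with $R\psi_j=\pm\psi_j$ that is the identity on $F^\perp$. It commutes with $\Sigma$. Let $W=\sum_l\zeta_l\Sigma^{1/2}e_l$, where $(e_l)$ is an orthonormal basis and the $\zeta_l$ are independent, each a standard normal variable or a random sign. With an independent Bernoulli($\pi$) variable $\chi$ and an independent sign $s$, define

$$X^R=\frac{(1-\chi)W}{\sqrt{1-\pi}}+\frac{\chi s\,Rw}{\sqrt\pi}. \tag{A.10}$$

The covariance of $X^R$ is $\Sigma+Rw\otimes Rw=RKR$, whose eigenpairs are $(j^{-\tau},R\phi_j)$. Given $\chi=0$, each standardized score is sub-Gaussian with variance factor at most $8/7$. The event $\chi=1$ contributes at most $\pi(h/\pi)^{p/2}\le8^{p/2-1}$ to its $p$th absolute moment. So Assumptions 1 and 2 hold for every $R$. With probability at least $7/8$, all $n$ observations have $\chi=0$, and the observed curves then do not depend on $R$.

**Lemma A.4** *There are two laws in $\mathcal P_p$, with $Z$ a random sign, whose $n$-fold products are within total variation distance $1/8$. One has $\beta=0$ and the other has $\beta\asymp\sqrt{A_n}$. The squared distance between their slope functions is of order $k^\tau A_n$.*

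*Proof* Take $N=\lfloor k\rfloor$, so that $hN=1/2$. The Sherman–Morrison formula gives

$$\sum_jx_j^2/\mu_j=\langle w,\Sigma^{-1}w\rangle=1. \tag{A.11}$$

For an integer $M\le N$, let $J=\{j\le N:\mu_j\le\lambda_M\}$. Then

$$\sum_{j\notin J}\frac{x_j^2}{\mu_j}\le2\langle w,(\Sigma+\lambda_MI)^{-1}w\rangle\le4h\sum_{l\le N}\frac{\lambda_l}{\lambda_l+\lambda_M}\le\frac{CM}N.$$

Choose $M=\lfloor cN\rfloor$ so that the last expression is at most $1/2$. For $j\in J$ we have $\lambda_N/2\le\mu_j\le\lambda_M$. Therefore

$$\mu_j\asymp k^{-\tau}\quad(j\in J),\qquad \sum_{j\in J}x_j^2\asymp k^{-\tau}.$$

Let $\gamma=\sum_{l\le M/2}l^{-\delta}\phi_l$. For $j\in J$ and $l\le M/2$ we have $\mu_j\le\lambda_l/2$. So (A.9) gives $\langle\gamma,\psi_j\rangle=x_jy_j$, where

$$y_j=\sum_{l\le M/2}\frac{l^{-\delta}\sqrt{h\lambda_l}}{\lambda_l-\mu_j}\in[y,2y],\qquad y=\sqrt h\,S(M/2)\asymp\frac{S(k)}{\sqrt k}.$$

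Put $u=\sum_{j\in J}x_jy_j\psi_j$ and $\kappa=\|\Sigma^{1/2}u\|$. The last two displays imply

$$\kappa^2\asymp A_n,\qquad \|u\|^2\asymp k^\tau A_n,\qquad \langle u,w\rangle\ge c\kappa, \tag{A.12}$$

where the last constant depends only on $\tau$.

Let $R_0=I$, and let $R_1$ reverse exactly the $\psi_j$ with $j\in J$. Then $R_1\gamma=\gamma-2u$. In the definition of $W$, take $e_1=\Sigma^{1/2}u/\kappa$, with $\zeta_1$ a random sign and the other $\zeta_l$ normal. Set $Z=\zeta_1$, so that $\langle u,W\rangle=\kappa Z$.

For $i=0,1$, the $i$th law has curve $X^{R_i}$, slope $R_i\gamma$ and coefficient $\beta=2i\kappa/\sqrt{1-\pi}$. Both slopes satisfy Assumption 3 in their own eigenbases. When $\chi=0$, the curves agree and both regression functions equal $\langle\gamma,W\rangle/\sqrt{1-\pi}$. The two samples can therefore be coupled to coincide with probability at least $7/8$.

It remains to bound $\Omega$ from below. Let $R$ be $R_0$ or $R_1$, and put $f_0=\sqrt{1-\pi}\,u/\kappa$. For every $f$,

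$$E(Z-\langle f,X^R\rangle)^2=\|\Sigma^{1/2}(f-f_0)\|^2+\langle f,Rw\rangle^2+\pi.$$

We have $Ru=\pm u$, and $\|\Sigma^{-1/2}Rw\|=1$ by (A.11). Hence (A.12) gives

$$c\le|\langle f_0,Rw\rangle|\le\|\Sigma^{1/2}(f-f_0)\|+|\langle f,Rw\rangle|.$$

Thus $\Omega\ge c^2/2$, and Assumption 4 holds. □

**Lemma A.5** *In the construction (A.10), suppose that $N\to\infty$ and $hN\log N\to0$. Then $x_j^2\asymp hN^{-\tau}$ uniformly for $N/2<j\le N$.*

*Proof* Fix such a $j$, and put $q_l=h\lambda_l/(\lambda_l-\mu_j)$. Substitute (A.9) in $x_j=\langle w,\psi_j\rangle$ and in $\|\psi_j\|^2=1$ to get

$$\sum_{l\le N}q_l=1,\qquad x_j^{-2}=\sum_{l\le N}\frac{q_l^2}{h\lambda_l}. \tag{A.13}$$

By eigenvalue interlacing, $q_l>0$ for $l\le j$ and $q_l<0$ for $l>j$. Since $\tau>1$, we have $\lambda_l/|\lambda_l-\lambda_j|\le N/|l-j|$ for $l\ne j$. Thus $q_l\le hN/(j-l)$ for $l<j$, and (A.13) gives $q_j\ge1/2$ for large $n$. It follows that

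$$\lambda_j-\mu_j\le2h\lambda_j\le\tfrac12(\lambda_j-\lambda_{j+1}),$$

where we used $\lambda_j-\lambda_{j+1}\ge\lambda_j/(j+1)$. Hence $|q_l|\le2hN/(l-j)$ for $l>j$.

We conclude that $\sum_{l\ne j}|q_l|\le ChN\log N\to0$ and $q_j\to1$. The second identity in (A.13) now gives $x_j^{-2}=\{1+o(1)\}/(h\lambda_j)+o(1)/(h\lambda_N)$. □

**Proof of Theorem 2.2** We begin with the upper bounds. The bound for $\beta$ follows from Theorem 2.1 and (2.3), as do the other two when $m_*=k$.

Suppose that $m_*<k$, so that $m_*/k$ is a negative power of $n$. It suffices to show that $B_m\lesssim m^{\tau+1}/n$ for $m\asymp m_*$. The first term of $B_m$ obeys this bound because $m\gtrsim m_0$. If $\delta>1+\tau/2$, the second term does so because $S$ is bounded and $m\gtrsim m_1$. Otherwise the second term is at most $Cm^{1-2\delta}(m\log n/k)^2\lesssim m^{1-2\delta}$.

We turn to the lower bounds. If two sample laws are within total variation distance $1/8$, any test between them errs with probability at least $7/16$ under one of them. Also $\mathrm{MSPE}\ge L^{-1}\|\hat\beta-\beta\|^2$. Lemma A.4 therefore gives the terms involving $A_n$ in all three rates.

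For the term $1/n$ in $r_\beta$, let $X$ be Gaussian, $Z$ an independent sign, $\gamma=0$ and $\beta\in\{0,\sigma/(4\sqrt n)\}$. Pinsker's inequality again bounds the total variation distance by $1/8$.

If $m_*=k$, then $n\ge k^{\tau+2\delta}$ or $n\ge k^{2\tau+2}$. In either case $k/n\lesssim A_n$, and the proof is complete. If $m_*<k$, take $N=\lfloor m_*\rfloor$, $J=\{j:N/2<j\le N\}$ and $\beta=0$, and let $Z$ be a sign independent of $X$. We define laws indexed by $\theta\in\{-1,1\}^J$, using a small constant $c_1\le1$.

*Case $m_*=m_0$.* Let $X\sim N(0,K)$ and $\gamma_\theta=c_1\sum_{j\in J}\theta_jj^{-\delta}\phi_j$. Changing one sign gives sample laws at Kullback–Leibler divergence at most $Cc_1^2nN^{-\tau-2\delta}\le Cc_1^2$.

*Case $m_*=m_1>m_0$.* Use (A.10) with Gaussian $W$. Let $R_\theta$ multiply $\psi_j$ by $\theta_j$ for $j\in J$ and fix the other $\psi_j$. Take the curve $X^{R_\theta}$ and the slope $\gamma_\theta=c_1R_\theta\phi_1$. This slope is a multiple of the first eigenfunction, so Assumption 3 holds. Lemma A.5 applies because $m_*/k$ is a negative power of $n$. Together with (A.9), it shows that $\langle\gamma_\theta,\psi_j\rangle=\theta_jz_j$ for $j\in J$, where

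$$z_j^2=\frac{c_1^2hx_j^2}{(1-\mu_j)^2}\asymp\frac{c_1^2N^{-\tau}}{k^2}\asymp\frac{c_1^2N^\tau}n.$$

Conditionally on $\chi_1=\cdots=\chi_n=0$, changing the $j$th sign gives divergence $2n\mu_jz_j^2/\{(1-\pi)\sigma^2\}\le Cc_1^2$. Removing the conditioning adds at most $1/8$ to the total variation distance.

In both cases we can choose $c_1$ so that neighbouring sample laws are within total variation distance $1/2$. Estimate each $\theta_j$ from the sign of the corresponding coefficient of $\hat\gamma$. As in Assouad's lemma (Tsybakov 2009), under the uniform prior each sign is wrong with probability at least $1/4$. Hence at least $|J|/8$ signs are wrong with probability at least $1/7$.

Each wrong sign contributes at least $cN^\tau/n$ to $\|\hat\gamma-\gamma_\theta\|^2$. It also contributes at least $c/n$ to a lower bound for MSPE, since the covariance of the curve is $K$ in the first case and dominates $\Sigma$ in the second. This gives the terms $m_*^{\tau+1}/n$ and $m_*/n$. □

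**Proof of Corollary 2.1** The statement on $r_\beta$ follows from (2.2). The inequality $p\ge p_\gamma$ is equivalent to $m_1\le m_0\le k$, and the rates in (2.5) are $m_0^{\tau+1}/n$ and $m_0/n$.

If $m_1\le m_0\le k$, then $m_*=m_0$, $k^{1-2\delta}\le m_0^{\tau+1}/n$ and $k^{-\tau-1}\le m_0^{1-\tau}/k^2\le m_0^{\tau+1}/n$. These inequalities and $k^{-\tau}\le m_0^{-\tau}$ give (2.5) for $\delta\ne1+\tau/2$. For $\delta=1+\tau/2$, the logarithm in (2.2) is absorbed exactly when $k>m_0$, that is, when $p>p_\gamma$.

Conversely, if $k<m_0$, both relations fail because $A_n\gtrsim k^{1-\tau-2\delta}$. If $m_0<\min(k,m_1)$, they fail because $m_*/m_0\to\infty$. If $m_0=k<m_1$, they fail because $A_n\gtrsim k^{-2\tau-1}\gg k/n$. □

**Proof of Theorem 2.3** In both cases $m\to\infty$. Ky Fan's inequality gives $\sum_{j>m/2}\hat\lambda_j\le\sum_{j>m/2}\langle\phi_j,\hat K\phi_j\rangle$, and so $E\hat\lambda_{m+1}\le Cm^{-\tau}$. We have $\|\mathbf XQ\gamma\|_n=o_p(n^{-1/2})$, by (A.8) in case (1) and by (A.1) in case (2).

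Let $\mathbf G$ and $\mathbf H$ have rows $G_i^T$ and $H_i^T$, and fix $b\in R^d$. The variable $G^Tb$ is a mean square limit of variables $\langle f,X\rangle$. By (A.1), it follows that $\|(I-\Pi)\mathbf Gb\|_n=o_p(1)$.

We claim that $\|\Pi\mathbf Hb\|_n=o_p(1)$. In case (1), $\rho=o_p(1)$, and the claim follows from (A.5) and the law of large numbers:

$$\|(I-\Pi)\mathbf Hb\|_n^2=\|\tilde Zb\|_n^2+o_p(1)\ge b^T\Omega b-o_p(1)=\|\mathbf Hb\|_n^2-o_p(1).$$

In case (2), put $v_i=E\{(H_i^Tb)^2|X_i\}$. For every $T>0$,

$$E(\|\Pi\mathbf Hb\|_n^2|X_1,\dots,X_n)=\frac1n\sum_i\Pi_{ii}v_i\le\frac{Tm}n+\frac1n\sum_iv_i1\{v_i>T\}.$$

Letting $n\to\infty$ and then $T\to\infty$ proves the claim.

Consequently $\|(\tilde Z-\mathbf H)b\|_n=o_p(1)$ for each $b$, and $n^{-1}\tilde Z^T\tilde Z\to_p\Omega$. Conditioning on the covariates shows that $n^{-1/2}(\tilde Z-\mathbf H)^T\boldsymbol\varepsilon=o_p(1)$. The result follows from (A.2) and the central limit theorem for $n^{-1/2}\sum_iH_i\varepsilon_i$. □

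**Proof of Theorem 3.1** In each of the two pairs of laws used to bound $r_\beta$ from below, one law has $\beta=0$. The other has $\beta\asymp\sqrt{A_n}$ in the first pair and $\beta\asymp n^{-1/2}$ in the second. The pair with the larger coefficient proves (1).

For (2), the true submodel also satisfies Assumptions 1–4. Theorem 2.1 gives $\|\hat\beta-\beta\|+\|\hat\beta^o-\beta\|=o_p(\nu_n)$ uniformly. So with probability tending to one, the weights in (3.1) vanish on the support of $\beta$ and are at least $a_1\nu_n$ elsewhere.

The gradient of the quadratic term at $\hat\beta^o$ is $2n^{-1}\tilde Z^T\tilde Z(\hat\beta^o-\hat\beta)=o_p(\nu_n)$, and it vanishes on the support. Thus $\hat\beta^o$ satisfies the subgradient conditions of (3.1). It is the unique minimizer by (A.5). Its entries on the support are nonzero because $\nu_n=o(\Delta_n)$.

For the last statement, take $\sqrt{r_\beta}\ll\nu_n\ll\Delta_n$ and let $m/k\to0$ slowly enough in (2.3). □

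**Proof of Theorem 4.1** The $\eta_j$ in (4.1) are centered and orthonormal, so $\lambda_j=j^{-\tau}$. Each $U_l$ is a linear combination of $\omega_0,\dots,\omega_l$ with a unit coefficient vector. These variables have disjoint supports, so

$$E|U_l/\sqrt{N_l}|^p\le\pi_l^{1-p/2}N_l^{-p/2}\le8^{p/2-1}.$$

This gives Assumption 1. The variable $\omega_0-\sum_{l\ge1}2^{-l}\omega_l$ has variance $4/3$, is orthogonal to every $\eta_j$, and has covariance $\sqrt{\pi_0}$ with $Z$. Hence $\Omega\ge3\pi_0/4>1/2$, and Assumption 4 holds.

Write $\omega_0+2^l\omega_l=\sum_{i\le l}v_{li}U_i$, where $|v_{li}|\le2^{l+1}$. Put

$$f_l=\sqrt{\pi_0}\sum_{i\le l}v_{li}N_i^{-1/2}\sum_{j\in J_i}j^{\tau/2}\phi_j.$$

Since $U_i=N_i^{-1/2}\sum_{j\in J_i}\eta_j$, we have $\langle f_l,X\rangle=Z+\sqrt{\pi_0}\,2^l\omega_l$. This equals $Z$ outside $E_l$.

Let $t=\tau+2\delta-1$ and $b_l=c4^{-l}N_l^{-t/2}$. For a sequence $\theta$ of zeros and ones, define

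$$\beta_\theta=\sum_l\theta_lb_l,\qquad \gamma_\theta=-\sum_l\theta_lb_lf_l.$$

The coefficients of $\gamma_\theta$ vanish outside the blocks. For $j\in J_i$ and small enough $c$,

$$|\langle\gamma_\theta,\phi_j\rangle|\le N_i^{-1/2}j^{\tau/2}\sum_{l\ge i}2^{l+1}b_l\le2cN_i^{-\tau/2-\delta}j^{\tau/2}\le j^{-\delta}.$$

Choose the $n_l$ so large that $u_{n_l}n_l^{-(1-2/p)t/2}\le b_l/2$. This is possible because $u_n\to0$.

Changing $\theta_l$ moves $\beta_\theta$ by $b_l$ and alters the regression function only on $E_l$. At sample size $n_l$, it therefore changes the law of the data by at most $n_l\pi_l=1/8$ in total variation. With independent fair coordinates for $\theta$, it follows that

$$\int P_\theta\big(|\hat\beta_{n_l}-\beta_\theta|\ge b_l/2\big)\,d\theta\ge\frac7{16}\qquad\text{for every }l.$$

By the reverse Fatou lemma, the upper limit of the integrand as $l\to\infty$ is at least $7/16$ for some $\theta$. The pair $(\beta_\theta,\gamma_\theta)$ has the required property. □
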